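# The Exact Price of the Root in Bilateral Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

The power scheme for bilateral random projections (BRP) builds a rank-$\ell$ approximation of $(XX^T)^qX$ and returns its $(2q+1)$-th root. Its published error bounds say that the root costs nothing. We show that these bounds are false and determine the true cost. The best constant valid for all $q$ is exactly $2\cos\frac{\pi}{2\ell+3}$, which grows from the golden ratio to $2$. For given $\ell$ and $q$, the best constant is $2-\Theta(\ell^{-2}+q^{-2/3})$ for arbitrary projections and $2-\Theta(\log^{-2}(\ell+1)+q^{-2/3})$ on average for Gaussian ones. On an explicit diagonal matrix, the scheme is with high probability almost twice as inaccurate as the zero matrix.

## 1 Introduction

Power iteration is the standard remedy for slowly decaying singular values in randomized low-rank approximation. It is used in two ways. Halko, Martinsson and Tropp [4] use $\tilde X=(XX^T)^qX$ only to find a subspace, onto which they project $X$. Their approximation factor tends to $1$ as $q$ grows, with no assumption on spectral gaps. Zhou and Tao [9] instead build an approximation $\tilde L$ of $\tilde X$ from BRP and return the root $L=\tilde L^{1/k}$, where $k=2q+1$. This is also the low-rank step of their GoDec algorithm [8].

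We ask how accurate the second method can be. Its analysis in [9] rests on the inequality

$$\|X-L\|\le \|\tilde X-\tilde L\|^{1/k}.\tag{1}$$

The inequality is taken from a result of [4] about projections of $X$, but $L$ is not a projection of $X$.

For two positive semidefinite matrices, (1) is true [1, 6], and it gives the spectral norm guarantee of the funNyström method [7]. For general matrices, Jocić and Kittaneh [5] proved that $\|S-T\|^k\le2^{k-1}\|S^k-T^k\|$ for symmetric $S,T$ and odd $k$. Applied to symmetric dilations, this gives

$$\|X-Y\|\le 2^{1-1/k}\left\|(XX^T)^qX-(YY^T)^qY\right\|^{1/k}\tag{2}$$

for any $X,Y$ of the same size. This is the best bound we know of for the BRP power scheme. Its extremal case $Y=-X$ cannot be a BRP output, so it leaves open whether BRP loses anything. We know of no earlier lower bound.

We find the exact constant for every rank, and the order of its distance from $2$ jointly in the rank and in $q$, both in the worst case and on average. The lower bounds refute Theorems 2 and 4 of [9]. The upper bounds improve on (2) for all large $q$. The loss arises because a root of high order erases the singular values of $\tilde L$ and leaves its polar factor, which can behave like a shift even when $X$ is positive definite.

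## 2 The power scheme and its root step

All matrices are real, $\|\cdot\|$ is the spectral norm, and a contraction is a matrix of norm at most $1$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. A function $f$ with $f(0)=0$ acts on singular values: $f(U\Sigma V^T)=Uf(\Sigma)V^T$.

### 2.1 Closed form

Let $X$ be $m\times n$ with singular values $\lambda_1\ge\lambda_2\ge\cdots$, and let $q\ge1$. Let $G$ be the $n\times\ell$ starting matrix, called $A_1$ in [9]. Here $\ell=r+p$ is the target rank plus the oversampling. The scheme forms $A_2=\tilde XG$, $Y_2=\tilde X^TA_2$ and $Y_1=\tilde XY_2$. Since $A_2^TY_1=Y_2^TY_2$, its output is

$$\tilde L=Y_1(A_2^TY_1)^{\dagger}Y_2^T=\tilde XP,\qquad L=\tilde L^{1/k},\tag{3}$$

where $P$ is the orthogonal projector onto the range of $\tilde X^T\tilde XG$.

### 2.2 Loss factors

Let $\Gamma(\ell,q)$ and $\bar\Gamma(\ell,q)$ be the smallest constants such that, for matrices $X$ of every size,

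$$\|X-L\|\le\Gamma(\ell,q)\,\|\tilde X-\tilde L\|^{1/k}\quad\text{for every }G,$$

$$\mathbb E\|X-L\|\le\bar\Gamma(\ell,q)\left(\mathbb E\|\tilde X-\tilde L\|\right)^{1/k}\quad\text{for standard Gaussian }G.$$

Jensen's inequality gives $\bar\Gamma\le\Gamma$. For the projection $XP$ in place of $L$, both inequalities hold with constant $1$ [4, Proposition 8.6].

## 3 Approximation error bounds

Put

$$\gamma_\ell=2\cos\frac{\pi}{2\ell+3}.$$

Our examples compare the error with $\|X\|$. This is at least as large as both $\|\tilde X-\tilde L\|^{1/k}$ and the optimal error $\lambda_{r+1}$. Hence each example bounds a loss factor and the approximation factor at once.

**Theorem 1 (Deterministic bound, exact constant).** *For all $X$, $G$ and $q$,*

$$\|X-L\|\le\gamma_\ell\,\|\tilde X-\tilde L\|^{1/k}.$$

*Conversely, for each $\ell$ and $\eta>0$ there are a $2\ell\times2\ell$ matrix $A\succeq I$ and a matrix $G$ such that $X=A^{1/k}$ satisfies $\|X-L\|\ge(\gamma_\ell-\eta)\|X\|$ for all large $q$. Thus $\sup_q\Gamma(\ell,q)=\lim_{q\to\infty}\Gamma(\ell,q)=\gamma_\ell$.*

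The proof is in Section 4.1. Its example uses a specially chosen $G$. The next theorem shows that a random $G$ does not avoid the loss.

**Theorem 2 (Lower bounds, Gaussian projections).** *Let $G$ be standard Gaussian.*

*(a) Let $n=\ell+1$ and $X=\operatorname{diag}(1,2,\dots,n)^{1/(5k)}$. Except with probability $Cn^{-1/10}$,*

$$\|X-L\|\ge\left(2-\frac{C}{\log^2n}-\frac{\log n}{k}\right)\|X\|\quad\text{for all }q,$$

*and $\lim_{q\to\infty}\|X-L\|_F\ge c\sqrt{\log n}$. The optimal rank-$\ell$ error is $1$ in both norms.*

*(b) Fix $\ell$ and $\eta>0$, and let $X=\operatorname{diag}(n^{1/(5k)}I_\ell,\,I_{n-\ell})$. Let $L_r$ be a rank-$r$ truncated SVD of $L$. With probability tending to $1$ as $n\to\infty$,*

$$\|X-L_r\|\ge\left(\frac{1+\sqrt5}{2}-\eta-\frac{\log n}{k}\right)\|X\|\quad\text{for all }q\text{ and all }1\le r\le\ell.$$

The proof is in Section 4.2. Part (a) shows that the Frobenius loss is unbounded. Part (b) shows that a loss remains when $\ell\ll n$, even with oversampling and truncation.

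The bounds in Theorems 2 and 4 of [9] have the form $\Phi^{1/k}$, where $\Phi$ depends only on $\tilde X$, $G$, $r$ and $p$. In both examples $\tilde X$ is independent of $q$, so those bounds tend to $1$ while the error does not. Both theorems are therefore false.

We next determine the dependence on $q$.

**Theorem 3 (Deterministic bound, exact order).** *For all $\ell,q\ge1$,*

$$2-\Gamma(\ell,q)\asymp \ell^{-2}+q^{-2/3}.$$

The proof is in Section 4.3. By comparison, the constant in (2) is $2-\Theta(1/q)$.

**Theorem 4 (Average bound, exact order).** *For all $\ell,q\ge1$,*

$$2-\bar\Gamma(\ell,q)\asymp \log^{-2}(\ell+1)+q^{-2/3}.$$

The proof is in Section 4.4. Thus Gaussian projections of rank $\ell$ behave like worst-case projections of rank of order $\log\ell$.

Theorem 4 yields a corrected guarantee. Let $r,p\ge2$ and $\ell\le n$. Since $\|\tilde X-\tilde L\|^2\le\|(I-P)\tilde X^T\tilde X\|$, [4, Theorem 10.6] gives

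$$\mathbb E\|\tilde X-\tilde L\|^2\le\left(1+\sqrt{\frac r{p-1}}+\frac{e\sqrt{\ell n}}{p}\right)\lambda_{r+1}^{2k}\le4n\lambda_{r+1}^{2k}.$$

Hence $\mathbb E\|X-L\|\le\bar\Gamma(\ell,q)(4n)^{1/(2k)}\lambda_{r+1}$. Together with Theorem 2(a), this shows that the worst expected approximation factor, taken in the limit $q\to\infty$ and then maximized over $n$, is $2-\Theta(\log^{-2}\ell)$.

## 4 Proofs of error bounds

By passing to the compact SVD, we may assume that $X$ is $n\times n$ and positive definite. A Gaussian $G$ stays Gaussian. Write

$$A=X^k,\qquad\alpha=1/k,\qquad P^\perp=I-P,\qquad\varepsilon=\|AP^\perp\|=\|\tilde X-\tilde L\|.$$

Now $P$ projects onto the range of $A^2G$, and every projector of rank $\ell$ arises from some $G$. We assume $\varepsilon>0$, since otherwise $L=X$.

For $t\ge0$ define

$$B_t=(A^2+t^2I)^{1/2},\quad H_t=(PB_t^2P)^{1/2},\quad W_t=B_tH_t^\dagger,\quad D_t=AB_t^{-1}.$$

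We drop the subscript when $t$ is fixed. The matrix $W$ is the polar factor of $BP$, and

$$W^TW=P,\quad WH=BP,\quad PBW=H,\quad B^{-1/2}WB^{1/2}=B^{1/2}H^\dagger B^{1/2}\succeq0.\tag{4}$$

In particular, $W$ is a contraction of rank at most $\ell$ with eigenvalues in $[0,1]$.

Let $f_t(x)=x/\sqrt{x^2+t^2}$. By scaling, $x^\alpha=\int_0^\infty f_t(x)\,d\mu(t)$, where $d\mu=\omega t^{\alpha-1}dt$ for a constant $\omega$. Taking $x=1$ gives $\omega^{-1}\le\frac1\alpha+\frac1{1-\alpha}$, so $\omega\ge\alpha/2$. Since $f_t(A)=D_t$ and $f_t(AP)=AH_t^\dagger=D_tW_t$,

$$X-L=\int_0^\infty F_t\,d\mu(t),\qquad F_t=D_t(I-W_t).\tag{5}$$

All upper bounds will come from (5).

For the lower bounds, suppose that $A\succeq I$ and put $\kappa=\|A\|$. The nonzero singular values of $AP$ lie in $[1,\kappa]$, so $\|X-I\|$ and $\|L-W_0\|$ are at most $\kappa^\alpha-1$. Therefore

$$\frac{\|X-L\|}{\|X\|}\ge\|I-W_0\|-4(1-\kappa^{-\alpha})\ge\|I-W_0\|-4\alpha\log\kappa.\tag{6}$$

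Finally, a contraction $T$ with eigenvalues in $[0,1]$ has the Cayley transform $Z=(I-T)(I+T)^{-1}$. Its eigenvalues lie in $[0,1]$, and $(I+T)^{-1}=(I+Z)/2$. For $y=(I+T)x$,

$$Zy=(I-T)x,\qquad y^TZy=\|x\|^2-\|Tx\|^2\ge0,\qquad 4\|x\|^2=\|y\|^2+2y^TZy+\|Zy\|^2.\tag{7}$$

### 4.1 Proof of Theorem 1

We need two lemmas and a proposition. The first lemma uses a triangular matrix with positive semidefinite symmetric part, an idea of Davies and Simon [2].

**Lemma 1.** *If $T$ is a contraction of rank at most $\ell$ with eigenvalues in $[0,1]$, then $\|I-T\|\le\gamma_\ell$.*

*Proof.* Fix $x$ and restrict $T$ to the invariant subspace $\operatorname{span}(x)+\operatorname{range}(T)$, of dimension $N\le\ell+1$. In a Schur basis, $Z$ is upper triangular with diagonal entries in $[0,1]$. By (7), $(Z+Z^T)/2$ is the Gram matrix of some vectors $\xi_1,\dots,\xi_N$. Thus $\|\xi_i\|^2=Z_{ii}\le1$, and $Z_{ij}=2\xi_i^T\xi_j$ for $i<j$.

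Let $y=(I+T)x$, $z_i=\sum_{j\ge i}y_j\xi_j$ and $z_{N+1}=0$. Then $(Zy)_i=\xi_i^T(z_i+z_{i+1})$ and $y^TZy=\|z_1\|^2$. Hence

$$a:=2\|z_1\|^2+\sum_{i=1}^N\|z_i-z_{i+1}\|^2\le\|y\|^2+2y^TZy,\qquad b:=\sum_{i=1}^N\|z_i+z_{i+1}\|^2\ge\|Zy\|^2.$$

Also $a+b=4\sum_i\|z_i\|^2$.

The cyclic sequence $(z_1,\dots,z_N,0,-z_N,\dots,-z_1)$ has mean zero, and its squared increments sum to $2a$. The smallest nonzero Laplacian eigenvalue of a cycle of length $2N+1$ is $4\sin^2\theta$, where $\theta=\pi/(2N+1)$. This is the discrete Wirtinger inequality [3]. It gives $a\ge(a+b)\sin^2\theta$, that is, $a\ge b\tan^2\theta$. By (7),

$$4\|x\|^2\ge a+\|Zy\|^2\ge(1+\tan^2\theta)\|(I-T)x\|^2.$$

So $\|(I-T)x\|\le2\cos\theta\,\|x\|\le\gamma_\ell\|x\|$. ∎

**Lemma 2.** *Let $M$ be symmetric and commute with $B$. Let $\delta=\|M(I-W)\|>0$, with unit left singular vector $y$, and let $\beta=\|BP^\perp\|=\sqrt{\varepsilon^2+t^2}$. Then*

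$$\delta\,y^TBy\le\left(\|MBP^\perp\|^2+\beta^2\|MP^\perp\|^2\right)^{1/2}.$$

*Proof.* By (4), the matrix $F=M(I-W)$ satisfies

$$BF+FH=MBP^\perp-MP^\perp BW.$$

Multiply by $y^T$ on the left and by the matching right singular vector $x$ on the right. This gives

$$\delta\,(y^TBy+x^THx)\le\|MBP^\perp\|\,\|P^\perp x\|+\beta\|MP^\perp\|\,\|Px\|.$$

Drop the term $x^THx\ge0$ and apply the Cauchy–Schwarz inequality. ∎

**Proposition 1.** *If $\gamma\ge\max(\sqrt2,\|I-W_t\|)$, then $\|F_t\|\le\gamma f_t(\varepsilon)$.*

*Proof.* Assume $\delta=\|F_t\|>0$ and use Lemma 2 with $M=D$. We have $\|DBP^\perp\|=\varepsilon$. Jensen's inequality for the concave function $s\mapsto s/(s+t^2)$ gives $\|DP^\perp\|\le\varepsilon/\beta$. Hence $\delta\,y^TBy\le\sqrt2\,\varepsilon$.

On the other hand, $\delta=\|(I-W)^TDy\|\le\gamma\|Dy\|$. Since $y^TB^{-2}y\ge(y^TBy)^{-2}$,

$$\delta^2\le\gamma^2\left(1-t^2y^TB^{-2}y\right)\le\gamma^2\left(1-\frac{t^2\delta^2}{2\varepsilon^2}\right)\le\gamma^2-\frac{t^2\delta^2}{\varepsilon^2}.$$

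Solving for $\delta$ gives the claim. ∎

*Proof of Theorem 1.* Lemma 1 allows $\gamma=\gamma_\ell$ in Proposition 1 for every $t$. Integrating in (5) gives $\|X-L\|\le\gamma_\ell\varepsilon^\alpha$.

For the converse, let $J_N$ be the $N\times N$ shift, with $J_Ne_i=e_{i+1}$ for $i<N$ and $J_Ne_N=0$. For small $s>0$, let

$$T=(1-s)J_\ell+\frac{s}{\ell}\operatorname{diag}(1,\dots,\ell).$$

This is a contraction with distinct positive eigenvalues, so $T=Y\Lambda Y^{-1}$ with $\Lambda$ positive diagonal. Put $H=YY^T$ and $Q=(I-T^TT)^{1/2}$. Then $TH=Y\Lambda Y^T\succ0$. For a sufficiently large scalar $b$, take

$$A=\begin{pmatrix}TH&HQ\\QH&bI\end{pmatrix}\succ0,\qquad P=\begin{pmatrix}I&0\\0&0\end{pmatrix}.\qquad\text{Then}\quad W_0=\begin{pmatrix}T&0\\Q&0\end{pmatrix}.$$

As $s\to0$, $W_0$ tends to $J_{\ell+1}\oplus0$, up to a permutation of coordinates. The singular values of $I-J_N$ are $2\sin\frac{(2j-1)\pi}{4N+2}$ for $1\le j\le N$ [2, Theorem 4.3]. Hence $\|I-J_{\ell+1}\|=\gamma_\ell$.

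Fix $s$ with $\|I-W_0\|>\gamma_\ell-\eta$. Rescale $A$ so that $A\succeq I$, which does not change $W_0$, and apply (6). ∎

### 4.2 Proof of Theorem 2

When $P$ omits a single direction, a trace is enough to bound the error from below.

**Lemma 3.** *Let $P=I-ww^T/\|w\|^2$ and $\Delta=\operatorname{tr}(I-W_0)$. Then $\Delta\ge1$ and*

$$\Delta=\frac2\pi\int_0^\infty\varphi(t)\,dt,\qquad\varphi(t)=\frac{w^TAB_t^{-4}w}{w^TB_t^{-2}w}.$$

*Moreover, $\|I-W_0\|_F^2=2\Delta-1$ and $\|I-W_0\|\ge2-16/\Delta^2$.*

*Proof.* The spectral theorem gives

$$W_0=\frac2\pi\int_0^\infty A(PB_t^2P)^\dagger\,dt,\qquad I=\frac2\pi\int_0^\infty AB_t^{-2}\,dt.$$

The formula for $\Delta$ follows from the identity

$$(PB^2P)^\dagger=B^{-2}-\frac{B^{-2}ww^TB^{-2}}{w^TB^{-2}w}.$$

The eigenvalues of $W_0$ lie in $[0,1]$ and include $0$, so $\Delta\ge1$. The Frobenius identity follows from $\|W_0\|_F^2=n-1$.

Since $(I-W_0)w=w$, the last claim is trivial for $\Delta\le4$. Let $\Delta>4$, and let $Z$ be the Cayley transform of $W_0$. As $I-W_0^TW_0$ has rank one, (7) shows that $Z=zz^T+\Omega$ for a vector $z$ and a skew-symmetric $\Omega$. Put $\tau=\|z\|^2$. Then $\tau=\operatorname{tr}Z\ge\Delta/2>2$.

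We claim that $\|\Omega\|\ge\tau/2$. Suppose not. By the Bauer–Fike theorem, the eigenvalues of $zz^T+s\Omega$, for $0\le s\le1$, stay in two disjoint discs of radius $\|\Omega\|$ about $0$ and $\tau$. By continuity, $Z$ has an eigenvalue in the second disc. Its real part exceeds $\tau/2>1$, a contradiction.

The nonzero singular values of a real skew-symmetric matrix have even multiplicity. So there is a unit vector $y\perp z$ with $\|\Omega y\|=\|\Omega\|$. For this vector, $Zy=\Omega y$ and $y^TZy=0$. By (7),

$$\|I-W_0\|\ge\frac{2\|\Omega\|}{\sqrt{1+\|\Omega\|^2}}\ge2-\|\Omega\|^{-2}\ge2-\frac{16}{\Delta^2}.\qquad∎$$

*Proof of Theorem 2.* (a) Here $A=\operatorname{diag}(a_i)$ with $a_i=i^{1/5}$. The line normal to the range of $G$ is uniformly distributed. We may therefore take $w=A^{-2}g$ with $g$ standard Gaussian, and

$$\varphi(t)=\frac{\sum_ig_i^2a_i^{-3}(a_i^2+t^2)^{-2}}{\sum_ig_i^2a_i^{-4}(a_i^2+t^2)^{-1}}.$$

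Call $t\in[n^{1/10},n^{1/5}]$ *good* if

$$\sum_{i\le t^5}g_i^2\ge\frac{t^5}4\qquad\text{and}\qquad\sum_i\frac{t\,g_i^2}{a_i^4(a_i^2+t^2)}\le16.$$

For good $t$, the numerator of $\varphi$ is at least $1/(16t^2)$ and the denominator is at most $16/t$. Thus $\varphi(t)\ge1/(256t)$.

By Chebyshev's inequality, the first condition fails with probability at most $8/\lfloor t^5\rfloor\le16/t$. In the second condition, the coefficient of each $g_i^2$ is at most $1/t$, and the coefficients sum to at most

$$\int_0^\infty\frac{t\,dx}{x^{4/5}(x^{2/5}+t^2)}=\frac{5\pi}2<8.$$

The variance is therefore at most $16/t$, and this condition fails with probability at most $1/t$.

So the set of bad $t$ has expected $dt/t$-measure at most $17n^{-1/10}$. The whole interval has measure $\frac1{10}\log n$. By Markov's inequality, at least half of it is good, except with probability $Cn^{-1/10}$. In that case $\Delta\ge c\log n$.

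Lemma 3 and (6) give the spectral bound. The Frobenius bound follows from Lemma 3 because $X-L\to I-W_0$ as $q\to\infty$.

(b) Put $a=n^{1/5}$, and split $G$ into its first $\ell$ rows $G_1$ and the remaining rows $G_2$. The row space and the column space of $AP$ are, respectively, the ranges of

$$\begin{pmatrix}a^2G_1\\G_2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}a^3G_1\\G_2\end{pmatrix}.$$

We have $G_2^TG_2/n\to I$ in probability and $a^2\ll\sqrt n\ll a^3$. Also $G_1$ is almost surely invertible, with a law independent of $n$. Hence the column space approaches the span of the first $\ell$ coordinates, while the row space becomes orthogonal to that span. Thus $\|PW_0\|\to0$ in probability.

Write $AP=\sum_js_ju_jv_j^T$ and $W^{(r)}=\sum_{j\le r}u_jv_j^T$. Then

$$u_1^Tv_1=o(1),\qquad(I-W^{(r)})v_1=v_1-u_1,\qquad(I-W^{(r)})u_1=u_1+o(1).$$

It follows that

$$\|I-W^{(r)}\|\ge\|I-J_2\|-o(1)=\frac{1+\sqrt5}2-o(1).$$

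The proof of (6) applies unchanged to $L_r$ and $W^{(r)}$. ∎

### 4.3 Proof of Theorem 3

Call an interval $[2^j,2^{j+1})$, $j\in\mathbb Z$, a *window*. The next lemma replaces the rank in Lemma 1 by a count of windows.

**Lemma 4.** *Let $T$ be a contraction, and let $B\succ0$ be such that $\hat T=B^{-1/2}TB^{1/2}$ is symmetric positive semidefinite. Let $E_j$ be the spectral projector of $B$ for the $j$-th window, and let $\theta_j=\min(1,\|E_j(I-T)\|)$. Then the Cayley transform of $T$ satisfies*

$$\|E_iZE_j\|\le6\min(1,2^{i-j})\sqrt{\theta_i\theta_j}.$$

*If the spectrum of $B$ meets at most $N$ windows, then $\|(I+T)^{-1}\|\le4N$.*

*Proof.* The matrix $\hat Z=B^{-1/2}ZB^{1/2}$ is symmetric, and $0\preceq\hat Z\preceq I-\hat T\preceq I$. The symmetric matrix $E_j(I-\hat T)E_j$ is similar to $E_j(I-T)E_j$, so its norm is at most $\|E_j(I-T)\|$. Hence $\|E_j\hat ZE_j\|\le\theta_j$ and $\|E_jZE_j\|\le\sqrt2\,\theta_j$. As $S=(Z+Z^T)/2\succeq0$, we obtain $\|E_iSE_j\|\le\sqrt{2\theta_i\theta_j}$.

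Since $ZB$ is symmetric, $BZ+ZB=2BS$. Testing this equation on the leading singular vectors of $E_iZE_j$ gives

$$(2^i+2^j)\|E_iZE_j\|\le2^{i+2}\sqrt{2\theta_i\theta_j},$$

which proves the first claim. For the second, $\|Z\|^2\le\sum_{i,j}\|E_iZE_j\|^2\le36N^2$. ∎

*Proof of Theorem 3.* **Lower bound on $\Gamma$.** Let $2\le n\le\ell+1$. In Lemma 3, take $A=\operatorname{diag}(a_i)$ with $a_i=2^i$, and $w_i=\sqrt{a_i}$, for $0\le i<n$. For $1\le t\le2^n$, some $a_i$ lies in $[t/2,t]$, so

$$\varphi(t)=\frac{\sum_ia_i^2/(a_i^2+t^2)^2}{\sum_ia_i/(a_i^2+t^2)}\ge\frac{1/(16t^2)}{4/t}=\frac1{64t}.$$

Thus $\Delta\ge cn$. Appending an identity block to both $A$ and $P$ raises the rank to $\ell$ and changes neither error. By Lemma 3 and (6),

$$\Gamma(\ell,q)\ge2-C/n^2-4n/k.$$

Choose $n=\min(\ell+1,\lceil k^{1/3}\rceil)$.

**Upper bound on $\Gamma$.** Theorem 1 gives $\Gamma\le2-c\ell^{-2}$. It remains to prove that $\Gamma\le2-ck^{-2/3}$. Scale so that $\varepsilon=1$. Put $N=\lceil k^{1/3}\rceil$, so that $2\le N\le k$. Let $E$ be the spectral projector of $A$ for $[2^{-N},\infty)$.

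For $t\le1$, apply Lemma 4 to $W_t$ and $B_t$. Lemma 2 with $M=E_j$ gives $\theta_j\le\min(1,2^{1-j})$, so $\sum_{j\ge-N}\theta_j\le N+3$. Also $E\preceq\sum_{j\ge-N}E_j$. Therefore

$$\|ZE\|^2\le36\sum_{j\ge-N}\theta_j\left(\sum_{i\ge-N}\theta_i+\sum_{i<-N}4^{i+N}\right)\le36(N+4)^2.$$

This gives $\|(I+W_t)^{-1}E\|\le10N$, and so $\|Eu\|\le10N\|(I+W_t)^Tu\|$ for every $u$. By the parallelogram law,

$$\|(I-W_t)^Tu\|^2\le4\|u\|^2-\frac{\|Eu\|^2}{(10N)^2}.\tag{8}$$

Let $y$ be a unit vector. By (5),

$$2-\|(X-L)^Ty\|\ge\int_0^\infty\left(2f_t(1)-\|F_t^Ty\|\right)d\mu(t).\tag{9}$$

The integrand is nonnegative by Proposition 1. There are two cases.

*Case $\|Ey\|^2\ge\frac12$.* For $t\le2^{-N-6}$, the vector $u=D_ty$ has $\|u\|\le1$ and $\|Eu\|^2\ge\frac14$. By (8), $\|F_t^Ty\|\le2-(40N)^{-2}$. Meanwhile $2f_t(1)\ge2-t^2\ge2-(64N)^{-2}$. These $t$ have $\mu$-measure at least $\frac12\,2^{-(N+6)/k}\ge\frac1{16}$. The integral in (9) is thus at least $c/N^2$.

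*Case $\|Ey\|^2<\frac12$.* For $2^{-N}\le t\le\frac12$, we have $\|D_ty\|^2\le\frac34$ and hence $\|F_t^Ty\|\le\sqrt3$. Meanwhile $2f_t(1)\ge4/\sqrt5>\sqrt3$. These $t$ have $\mu$-measure at least $\frac\alpha4(N-1)\log2$. The integral is thus at least $cN/k$.

In both cases $\|(X-L)^Ty\|\le2-ck^{-2/3}$. ∎

### 4.4 Proof of Theorem 4

The main point is that only $O(\log(\ell+1))$ windows matter for a Gaussian $G$, whatever the dimension and the spectrum.

Let $n>\ell$ and $A=\operatorname{diag}(a_1,\dots,a_n)=\operatorname{diag}(\Sigma_1,\Sigma_2)$, where $a_1\ge\dots\ge a_n$ and $\Sigma_1$ is $\ell\times\ell$. Split the rows of $G$ accordingly into $G_1$ and $G_2$. Scale so that $\|\Sigma_2^2\|_F=1$, and put

$$\rho=\|\Sigma_2^3\|_F\le a_{\ell+1},\qquad K=40\ell^2,\qquad R=K^{15}.$$

**Lemma 5.** *With probability at least $\frac12$, we have $\|G_1\|\le K$, $\|G_1^{-1}\|\le K$, and*

$$\|\Sigma_2^dG_2\|\le K\|\Sigma_2^d\|_F,\qquad\sigma_{\min}(A^dG)\ge\|\Sigma_2^d\|_F/K\qquad(d=2,3).$$

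*Proof.* Apply Markov's inequality to squared Frobenius norms. The bounds on $\|G_1\|$ and $\|\Sigma_2^dG_2\|$ then fail with total probability at most $3\ell^2/K^2$.

For an $\ell\times\ell$ Gaussian matrix, $\sigma_{\min}$ is at least $\ell^{-1/2}$ times the least distance from a row to the span of the other rows. Each such distance is the absolute value of a standard normal variable. Hence $\Pr\{\sigma_{\min}<s\}\le\ell^{3/2}s$. In particular, the bound on $G_1^{-1}$ fails with probability at most $\ell^{3/2}/K$.

Cut $G$ into consecutive $\ell\times\ell$ blocks $G^{(b)}$, $1\le b\le\lfloor n/\ell\rfloor$, ignoring any remaining rows. Then

$$\sigma_{\min}(A^dG)^2\ge\sum_ba_{b\ell}^{2d}\,\sigma_{\min}(G^{(b)})^2,\qquad\sum_ba_{b\ell}^{2d}\ge\|\Sigma_2^d\|_F^2/\ell.$$

Take $s=\sqrt{2\ell}/K$. By Markov's inequality, the blocks with $\sigma_{\min}<s$ carry at most half of the weight $\sum_ba_{b\ell}^{2d}$, except with probability $2\ell^{3/2}s\le3\ell^2/K$. This gives the last bound. The failure probabilities sum to less than $\frac12$. ∎

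**Proposition 2.** *Assume the bounds of Lemma 5. Then every singular triple $(s,u,v)$ of $AP$ with $s>0$ has the following properties:*

1. *$s\ge\rho/R$;*
2. *if $s>R$, then $\|u-v\|\le K^{-3}$;*
3. *if $R\rho<s<1/R$, then $\|Pu\|\le K^{-3}$.*

*Proof.* Write $v=A^2Gy$. We have $Av=su$ and $PAu=sv$.

(1) Since $\rho\le a_\ell$ and $\|y\|\le K\|A^3Gy\|/\rho$,

$$1\le\|\Sigma_1^2G_1y\|+K\|y\|\le\frac{1+K^2}{\rho}\|A^3Gy\|=\frac{(1+K^2)s}{\rho}.$$

(2) Since $P^\perp A^2G=0$,

$$\varepsilon^2\le\|P^\perp A^2\|\le\left\|A^2-A^2G\,[\,G_1^{-1}\ \ 0\,]\right\|\le K^2+1.$$

The identity $(A+sI)(u-v)=P^\perp Au$ now gives $\|u-v\|\le\varepsilon/s\le K^{-3}$.

(3) We have $\|y\|\le K$. The last $n-\ell$ coordinates of $u$ form the vector $\Sigma_2^3G_2y/s$, whose norm is at most $K^2\rho/s\le K^{-13}$.

Now let $i\le\ell$. If $a_i<K^{-3}$, then

$$\|Pe_i\|\le\frac{\|G^TA^2e_i\|}{\sigma_{\min}(A^2G)}\le K^2a_i^2\le K^{-4}.$$

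If $a_i\ge K^{-3}$, consider $v'=A^2GG_1^{-1}e_i$. This vector lies in the range of $P$ and has norm at most $a_i^2+K^2$. Also $\|Av'-a_i^3e_i\|\le K^2\rho$ and $u^TAv'=s\,v^Tv'$. Hence

$$a_i^3|e_i^Tu|\le s(a_i^2+K^2)+K^2\rho\le s(a_i^2+2K^2),$$

so $|e_i^Tu|\le3K^{-4}$. Summing over the coordinates gives $\|Pu\|\le K^{-13}+3\ell K^{-4}\le K^{-3}$. ∎

*Proof of Theorem 4.* **Upper bound on $\bar\Gamma$.** Theorem 3 gives $\bar\Gamma\le\Gamma\le2-cq^{-2/3}$. For the other term we may assume $n>\ell$, since otherwise $L=X$ almost surely.

Assume the bounds of Lemma 5 and fix $t>0$. Let $(s_j,u_j,v_j)$, $1\le j\le\ell$, be the singular triples of $AP$, and let $h_j=(s_j^2+t^2)^{1/2}$. Then $Wv_j=Bv_j/h_j$. Since $\|B-A\|\le t$ and $h_j-s_j\le t$,

$$\|Wv_j-u_j\|\le2t/s_j.\tag{10}$$

Put $V=[v_1,\dots,v_\ell]$ and

$$T=V^TWV=(V^TBV)\operatorname{diag}(h_j)^{-1}.$$

Let $\mathcal I$ be the set of $j$ with $s_j\le Rt$, or $s_j\le R\rho$, or $1/R\le s_j\le R$. By Proposition 2(1), every $h_j$ with $j\in\mathcal I$ lies in

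$$[t,2Rt]\cup[\rho/R,2R\rho]\cup[1/R,2R].$$

This set meets at most $N=100\log_2K$ windows. Apply Lemma 4 to the principal submatrix $T_{\mathcal I\mathcal I}$, with $\operatorname{diag}(h_j)_{j\in\mathcal I}$ in place of $B$. It gives $\|(I+T_{\mathcal I\mathcal I})^{-1}\|\le4N$.

For $j\notin\mathcal I$, Proposition 2 and (10) show that column $j$ of $T$ is within $2K^{-3}$ of $e_j$ or of $0$. Replace each such column by that vector, and call the result $T'$. The matrix $I+T'$ is block triangular. Its diagonal blocks are $I+T_{\mathcal I\mathcal I}$ and a diagonal matrix with entries $1$ or $2$, and its off-diagonal block is a contraction. Thus $\|(I+T')^{-1}\|\le9N$. Since

$$9N\|T-T'\|\le18N\sqrt\ell\,K^{-3}\le\tfrac12,$$

we obtain $\|(I+T)^{-1}\|\le18N$.

In the same way, $I+W$ is block triangular with diagonal blocks $I+T$ and $I$, so $\|(I+W)^{-1}\|\le37N$. The parallelogram law gives

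$$\|I-W_t\|^2\le4-(37N)^{-2}\quad\text{for all }t>0.$$

By Proposition 1 and (5), $\|X-L\|\le\zeta\varepsilon^\alpha$, where $\zeta^2=4-(37N)^{-2}$ on the event of Lemma 5 and $\zeta=2$ otherwise. Since $2\alpha\le1$, the Cauchy–Schwarz and Jensen inequalities yield

$$\mathbb E\|X-L\|\le(\mathbb E\zeta^2)^{1/2}(\mathbb E\varepsilon)^\alpha\le\left(2-\frac c{\log^2(\ell+1)}\right)(\mathbb E\varepsilon)^\alpha.$$

**Lower bound on $\bar\Gamma$.** Let $2\le n'\le\ell+1$. Let $A',X',L'$ belong to the example of Theorem 2(a) in dimension $n'$, and put $\kappa=\|A'\|$. Take $A=A'\oplus bI$ of size $\ell+1$. As before, $w=A^{-2}g$, where $g=(g',g'')$ is standard Gaussian and $g'$ is the vector that defines $L'$.

Let $b\to\infty$. Almost surely, $AP^\perp=Aww^T/\|w\|^2$ converges to $(A'-\tilde L')\oplus0$. Hence $\tilde L-(\tilde L'\oplus bI)\to0$. By (2), $X-L\to(X'-L')\oplus0$. Moreover,

$$\varepsilon=\frac{\|A^{-1}g\|}{\|A^{-2}g\|}\le\kappa+\frac{\kappa^2\|g''\|}{b\|g'\|}.$$

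Since $n'\ge2$, $\mathbb E\|g'\|^{-1}$ is finite, so $\limsup_{b\to\infty}\mathbb E\varepsilon\le\kappa$. Fatou's lemma and Theorem 2(a) now give

$$\bar\Gamma(\ell,q)\ge\frac{\mathbb E\|X'-L'\|}{\|X'\|}\ge2-\frac C{\log^2n'}-\frac{\log n'}k.$$

Choose $n'=\min(\ell+1,\lceil\exp(k^{1/3})\rceil)$. ∎

## 5 Numerical Example

The approach to $2$ in Theorem 2(a) is very slow, but a loss is already visible in moderate dimensions. The values below come from a closed formula, not from simulation.

Take $\ell=1$, $n=a^5+1$ and $X=\operatorname{diag}(a^{1/k},1,\dots,1)$, and let $G$ be any vector of signs. Then $W_0=uv^T$ with $u^Tv=2\sqrt a/(1+a)$. A computation in the plane of $u$ and $v$ gives

$$\lim_{q\to\infty}\|X-L\|=\frac{1+\sqrt{5-4u^Tv}}2.$$

| $a$ | $n$ | $\lim_{q\to\infty}\lVert X-L\rVert$ |
|---|---|---|
| 2 | 33 | 1.054 |
| 4 | 1,025 | 1.171 |
| 9 | 59,050 | 1.306 |
| 16 | 1,048,577 | 1.383 |

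In every row the optimal rank-one error is $1$, and $\|X-XP\|$ tends to $1$.

## 6 Conclusion

The root step of the BRP power scheme costs exactly a factor $2\cos\frac\pi{2\ell+3}$ in the worst case. Gaussian projections only slow its growth to $2$. Consequently, no number of power iterations makes the scheme nearly optimal on all matrices, whereas the projection $XP$ onto the same subspace has no such loss.

The hard matrices depend on $q$ and have slowly decaying singular values, the setting for which the scheme was designed. We have not determined the leading constants in Theorems 3 and 4, or the exact loss for a fixed small $q$.
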